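# How Many Latent Factors Can Be Determined in Statistical Multi-Relational Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

The RESCAL model explains $K$ relations among $n$ entities by a few latent factors. Shi, Lu and Song (2019) proved that information criteria find the number of factors when all of them are strong. For weak factors, the usual measure of strength, a least singular value, does not settle the question. Depending on how a factor interacts with the others, the squared strength needed to detect it can be of order $\sqrt n$, $\sqrt{nK}$ or $n$.

We characterize the number of factors that can be determined for each individual tensor. The greatest solution of an explicit matrix equation defines an effective signal matrix, and we count its eigenvalues above $\sqrt n$. Under Gaussian noise of known variance and bounded ranks, one randomized criterion reports at least this count without overestimating. No procedure that controls overestimation can report more on all rotations of the tensor. These statements hold up to a constant factor in the signal, for all dimensions and cores, and for Tucker models of any fixed order. For the logistic RESCAL model with bounded logits, incoherent factors and $K=O(n)$, they hold up to a factor of order $\log n$. The limits are statistical: the criterion is not claimed to run in polynomial time.

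**Keywords:** Information criteria; Instance optimality; Knowledge graph; RESCAL model; Tensor factorization; Weak factors.

## 1. Introduction

A knowledge graph records which of $K$ relations hold between pairs of $n$ entities. The RESCAL model of Nickel et al. (2011) gives each entity a latent vector and each relation a matrix, through which any latent factor may interact with any other. The number of factors has to be chosen from the data.

Shi, Lu and Song (2019) proved the consistency of likelihood-based information criteria for this choice. They assume $K=O(n)$, and their conditions force the weakest factor to have squared strength at least of order $n^2$. Chen and Li (2022) treated generalized factor models for matrices, and Han et al. (2022) treated tensor time series. For estimating the factor space, Cai and Zhang (2018), Zhang and Xia (2018) and Agterberg (2026) obtained minimax results over classes defined by a least singular value. Such results describe the hardest member of a class.

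A second line of work finds exact thresholds in particular ensembles. Perry et al. (2020) and Jagannath et al. (2020) tested one spike against pure noise. Lesieur et al. (2017) and Chen et al. (2022) computed the mutual information of low-rank models with known priors, up to an error $o(n)$. That accuracy cannot resolve a factor of squared strength $\sqrt n$. On the algorithmic side, Tabanelli et al. (2025) showed that recovering one component can help to recover another, and Rush et al. (2022) compared counting communities with finding them.

These results leave a basic question open: for a given tensor, with arbitrary strengths and interactions, how many factors can be established from the data? An arbitrarily weak extra factor can never be excluded, so the problem is one-sided in the sense of Donoho (1988). A procedure should report as many factors as it can while rarely reporting too many. We seek one that is optimal instance by instance, in the spirit of Valiant and Valiant (2017).

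We make two contributions. First, for Gaussian noise and bounded ranks, we answer the question up to a constant factor in the signal. There is no restriction on the dimensions, the core or the condition number. The answer is read from an effective signal matrix. Its eigenvalues above $\sqrt n$ count the factors that can be determined, and comparing its least eigenvalue on the factor space with $n$ gives the accuracy with which that space can be estimated. Second, we transfer the result on counting to the logistic RESCAL model, up to a logarithmic factor, under boundedness, incoherence and $K=O(n)$.

The equation defining the effective signal has the form of the state evolution of approximate message passing with a Gaussian prior (Lesieur et al., 2017; see arXiv:2612.32051 for general cores). What is new is that its greatest solution governs the number of factors in finite samples and at all scales. The upper bound rests on a reweighting scheme that reaches this solution, up to constants, in a bounded number of rounds. The lower bound compares two models that both contain signal. It uses overlaps of posterior samples, a tool applied to detection by El Alaoui et al. (2020), and controls them through a penalized population fit.

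Section 2 defines the model and the effective signal. Section 3 presents the criterion and the main theorems. Section 4 gives examples, and Section 5 discusses limitations. Proofs are collected in the Appendix.

## 2. The RESCAL model

Section 2.1 sets up the model, and Section 2.2 introduces the effective signal.

### 2.1 Model setup

In the RESCAL model the signal is an $n\times n\times K$ tensor $\Theta$ with entries $\theta_{ijk}=a_i^TR_ka_j$. The first two modes share their factors.

Our proofs cover a more general setting. Let $\Theta$ have $d\ge2$ modes, and give mode $j$ a *type* $\tau(j)$. Modes of type $\alpha$ have dimension $n_\alpha$. For objects indexed by types we write $n_j=n_{\tau(j)}$, $Q_j=Q_{\tau(j)}$, and so on. RESCAL has types $(E,E,R)$, with $n_E=n$ and $n_R=K$. The Tucker model has $d$ distinct types. Until Section 3.3 we observe

$$Y=\Theta+Z,\tag{1}$$

where $Z$ has independent standard normal entries.

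Let $\Theta_{(j)}$ be the mode-$j$ unfolding. For a family $Q=(Q_\alpha)$ of positive semidefinite $n_\alpha\times n_\alpha$ matrices, called *weights*, put

$$S_\alpha(Q)=\sum_{j:\tau(j)=\alpha}\Theta_{(j)}\Big(\bigotimes_{i\ne j}Q_i\Big)\Theta_{(j)}^T=T_\alpha W_\alpha(Q)T_\alpha^T.\tag{2}$$

Here $T_\alpha$ concatenates the unfoldings of type $\alpha$, and $W_\alpha(Q)$ is block diagonal. For RESCAL with slices $\Theta_k$,

$$S_E(Q)=\sum_{k,l}(Q_R)_{kl}\big(\Theta_kQ_E\Theta_l^T+\Theta_k^TQ_E\Theta_l\big),\qquad S_R(Q)_{kl}=\operatorname{tr}(\Theta_k^TQ_E\Theta_lQ_E).$$

The *factor space* $\mathcal U_\alpha$ is the range of $S_\alpha(I)$, and $s_\alpha(\Theta)$ is its dimension. In RESCAL, $\mathcal U_E$ is spanned by the rows and columns of all slices. Thus $s_0=s_E(\Theta)$ is the smallest number of latent factors that represents $\Theta$. Our only condition in model (1) is the following.

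**(A1)** $s_\alpha(\Theta)\le r$ for all $\alpha$, where $r$ is known.

For RESCAL with $s_0\le s_{\max}$, one can take $r=s_{\max}^2$.

A *rotation* $O\cdot\Theta$ applies an orthogonal matrix $O_\alpha$ to every mode of type $\alpha$. We call an estimator $\tilde s_\alpha$ *$\delta$-honest* if $\Pr_\Theta\{\tilde s_\alpha>s_\alpha(\Theta)\}\le\delta$ for every $\Theta$ in the model.

We write $\preceq$ for the positive semidefinite order, $\lambda_k(\cdot)$ for the $k$th largest eigenvalue, and $\operatorname{sym}M=(M+M^T)/2$. All projectors are orthogonal, and $P^\perp=I-P$.

### 2.2 The effective signal

Let $\phi(x)=x/(1+x)$, applied to matrices spectrally, and consider the equations

$$Q_\alpha=\phi\{S_\alpha(Q)/n_\alpha\}\quad\text{for all }\alpha.\tag{3}$$

A *subsolution* is a family of weights satisfying (3) with $\preceq$ in place of equality.

**Lemma 1.** *Iterating (3) from $Q=I$ gives a decreasing sequence. Its limit $Q^*$ solves (3) and dominates every subsolution.*

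Define the *effective signal* and the *effective number of factors* by

$$S^*_\alpha(\Theta)=S_\alpha(Q^*),\qquad s^*_\alpha(\Theta)=\#\big\{k:\lambda_k(S_\alpha^*(\Theta))\ge\sqrt{n_\alpha}\big\}.\tag{4}$$

Informally, $Q^*$ records how well each direction can be learned. The matrix $S_\alpha^*$ discounts each interaction by how well its other participants are known.

The count $s^*_\alpha$ is rotation invariant and at most $s_\alpha$. Also, $s_\alpha^*(t\Theta)$ is nondecreasing in $t>0$, because a solution for one value of $t$ is a subsolution for every larger value.

## 3. Model selection

### 3.1 The criterion

We first split the data. Let $N=N(d,r)$ be the number of copies needed below, and let $\epsilon\in(0,1)$ be a small constant. Draw independent standard normal tensors $G_1,\dots,G_N$ with average $\bar G$. The tensors $\epsilon(Y/\sqrt N+G_i-\bar G)$ are independent. Each has mean

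$$\Theta^\circ=\epsilon\Theta/\sqrt N$$

and independent $N(0,\epsilon^2)$ errors. Every operation below uses new copies. We write $S^\circ_\alpha$ for (2) computed from $\Theta^\circ$.

Two operations are needed.

- The *Gram estimate* is $\widehat S_\alpha(Q)=XW_\alpha(Q)X'^T$. Here $X$ and $X'$ are formed like $T_\alpha$, with a separate copy for each block.
- A *fit on a set $J$ of modes with weight $W$* unfolds two copies into matrices $X,X'$ whose rows are indexed by the modes in $J$. It maximizes $\operatorname{tr}\{(\bigotimes_{j\in J}P_j)XWX'^T\}$ over projectors of rank $\min(r,n_j)$, one for each mode.

Start from $Q_\alpha=n_\alpha^{-1/2}I$ and repeat the following round $dr$ times.

1. For every set $F$ of at least two modes, let $k_F$ be a mode of largest dimension in $F$. Fit on $F\setminus\{k_F\}$, with weight $I$ on mode $k_F$ and $Q_j$ on the modes outside $F$. Let $P_\alpha$ project onto the span of all fitted subspaces of type $\alpha$. Put $Q'_\alpha=Q_\alpha+P_\alpha$.
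2. Let $\widetilde P_\alpha$ project onto the span of the range of $P_\alpha$ and the leading $\min(r,n_\alpha)$ eigenvectors of $\operatorname{sym}\widehat S_\alpha(Q')$.
3. With a new Gram estimate, put $H_\alpha=n_\alpha^{-1}\widetilde P_\alpha^\perp\{\operatorname{sym}\widehat S_\alpha(Q')\}\widetilde P_\alpha^\perp$. Replace $Q_\alpha$ by $Q_\alpha+\widetilde P_\alpha+(H_\alpha)_+$, where $(\cdot)_+$ is the positive part.

Call the resulting weights $\widehat Q$. They capture the effective signal.

**Lemma 2.** *Assume (A1) and fix $\delta\in(0,1)$. There are $\eta,C>0$, depending only on $d,r$, with the following property. For $\epsilon\le\epsilon_0(d,r,\delta)$, with probability at least $1-\delta$,*

$$\|\widehat Q_\alpha\|_F\le C\quad\text{and}\quad S^\circ_\alpha(\widehat Q)\succeq2r\,S_\alpha^*(\eta\Theta^\circ)\qquad\text{for all }\alpha.$$

The noise in $\widehat S_\alpha$ can have spectral norm of order $n_\alpha$, far above the threshold in (4). We therefore count through determinants.

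Let $\Pi_s$ project $(\mathbb R^{n_\alpha})^{\otimes s}$ onto the antisymmetric tensors. Then $\operatorname{tr}(\Pi_sM^{\otimes s})=e_s(M)$, the $s$th elementary symmetric function of the eigenvalues of $M$. Take $r$ new Gram estimates $\widehat S^{(1)},\dots,\widehat S^{(r)}$ with weights $\widehat Q$, and define

$$\mathrm{IC}_\alpha(s)=\log\Big[\operatorname{tr}\big\{\Pi_s(\widehat S^{(1)}\otimes\cdots\otimes\widehat S^{(s)})\big\}\Big]_+-\frac s2\log n_\alpha,\tag{5}$$

with $\mathrm{IC}_\alpha(0)=0$ and $\log0=-\infty$. Let $\hat s_\alpha$ maximize (5) over $0\le s\le r$.

**Lemma 3.** *Assume (A1), and condition on weights with $\|\widehat Q_\alpha\|_F\le C$ for all $\alpha$. For $\epsilon\le\epsilon_0(d,r,C,\delta)$, with probability at least $1-\delta$,*

$$\#\big\{k:\lambda_k(S^\circ_\alpha(\widehat Q))\ge2r\sqrt{n_\alpha}\big\}\le\hat s_\alpha\le s_\alpha(\Theta)\qquad\text{for all }\alpha.$$

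### 3.2 Optimality for every tensor

Combining the two lemmas, each at level $\delta/2$, gives the following result with $L=\sqrt N/(\epsilon\eta)$.

**Theorem 3.1.** *For every $\delta\in(0,1)$ there are $\epsilon$ and $L$, depending only on $d,r,\delta$, such that in model (1), for all dimensions and every $\Theta$ satisfying (A1),*

$$\Pr\big\{s^*_\alpha(\Theta/L)\le\hat s_\alpha\le s_\alpha(\Theta)\text{ for all }\alpha\big\}\ge1-\delta.$$

The converse says that the factors not counted by (4) can be deleted almost without trace.

**Theorem 3.2.** *There is $C=C(d,r)$ with the following property. For every $\Theta$ satisfying (A1) and every $L\ge C$, there exist a tensor $\Theta_0$ and a random rotation $O$, independent of $Z$, such that*

$$s_\alpha(\Theta_0)\le s^*_\alpha(L\Theta)\ \text{ for all }\alpha,\qquad d_{\rm TV}(O\cdot\Theta+Z,\;O\cdot\Theta_0+Z)\le C/L.$$

*Consequently, every $\delta$-honest estimator satisfies*

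$$\inf_O\ \Pr\nolimits_{O\cdot\Theta}\big\{\tilde s_\alpha>s_\alpha^*(L\Theta)\big\}\le\delta+C/L.$$

The competitor $\tilde s_\alpha$ may be designed with full knowledge of the core of $\Theta$. If it is rotation invariant, the bound holds at $\Theta$ itself.

The two theorems give a statement that does not mention (3). Suppose some $\delta$-honest procedure reports at least $s$ factors, with probability at least $2\delta$, on all rotations of $\Theta$. Then criterion (5) reports at least $s$ factors at $C\Theta$ with probability at least $1-\delta$, where $C=C(d,r,\delta)$.

The effective signal also governs estimation. For $\Theta\neq0$, let $\nu_\alpha(\Theta)$ be the $s_\alpha(\Theta)$th largest eigenvalue of $S^*_\alpha(\Theta)$. Let $P_{\mathcal U_\alpha}$ project onto the true factor space. Let $\widehat P_\alpha$ project onto the leading $\hat s_\alpha$ eigenvectors of a new $\operatorname{sym}\widehat S_\alpha(\widehat Q)$.

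**Theorem 3.3.** *Assume (1), (A1) and $\Theta\ne0$. For suitable $\epsilon,L$ depending only on $d,r,\delta$, with probability at least $1-\delta$,*

$$\|\widehat P_\alpha-P_{\mathcal U_\alpha}\|_F^2\le\frac{4r\,n_\alpha}{n_\alpha+\nu_\alpha(\Theta/L)}.$$

*If $n_\alpha\ge2r$, every estimator $\check P$ satisfies*

$$\sup_O\ \mathrm E_{O\cdot\Theta}\|\check P-P_{\mathcal U_\alpha}\|_F^2\ge\frac1{16r}\cdot\frac{n_\alpha}{n_\alpha+\nu_\alpha(L\Theta)}.$$

The upper bound holds in probability, and the lower bound holds in mean square.

### 3.3 The logistic model

Now let the $Y_{ijk}$ be independent and binary, with $\Pr(Y_{ijk}=1)=g(\theta_{ijk})$ and $g(x)=1/(1+e^{-x})$. For $M\ge1$, let $\mathcal L(M)$ be the class of RESCAL tensors with $s_0\le s_{\max}$ that satisfy the following condition.

**(A2)** $\max_{ijk}|\theta_{ijk}|\le M$ and $\max_i(P_{\mathcal U_E})_{ii}\le M/n$.

This holds for some $M$ when the $a_i$ and $R_k$ are bounded and $\sum_ia_ia_i^T\succeq cnI$. These are the kinds of conditions used by Shi et al. (2019). We impose no lower bound on the $R_k$. Put $r=s_{\max}^2$ and $M'=(4r)^{3/2}M$.

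**Theorem 3.4.** *Fix $s_{\max},M,\delta$. There is $C$ such that the following hold for $n\ge C$, $K\le Mn$ and $L=C\log n$.*

*(i) There is a randomized estimator $\hat s$ such that $\Pr\{s_E^*(\Theta/L)\le\hat s\le s_0\}\ge1-\delta$ for every $\Theta\in\mathcal L(M)$.*

*(ii) Let $\tilde s$ be $\delta$-honest over $\mathcal L(M')$. Every $\Theta\in\mathcal L(M)$ has a rotation in $\mathcal L(M')$ under which $\Pr\{\tilde s>s_E^*(L\Theta)\}\le2\delta$.*

## 4. Examples

We evaluate (4) for RESCAL tensors in model (1). Let $\sigma^2$ be the least nonzero eigenvalue of $S_E(I)$, the usual squared strength of the weakest factor. Thresholds are stated up to constants.

### 4.1 A general sufficient condition

Take $Q_E=P_{\mathcal U_E}/2$ and $Q_R=\phi\{S_R(I)/(4K)\}$. Let $t=\sigma^2/(4r)$. Discarding the eigenvectors of $S_R(I)$ with eigenvalue below $t$ removes from $S_E(I)$ a positive semidefinite matrix of trace at most $2rt=\sigma^2/2$. Hence

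$$S_E(Q)\succeq\tfrac14\sigma^2\,\phi\{t/(4K)\}\,P_{\mathcal U_E}.$$

If $\sigma^2\ge C(n+\sqrt{nK})$, the right side dominates $nP_{\mathcal U_E}$. Then $Q$ is a subsolution, so $s_E^*=s_0$ and $\nu_E\ge n$.

### 4.2 One weak factor

Let $n\ge4$ and $K\ge3$. Take orthonormal $v_1,v_2,u,u'\in\mathbb R^n$ and $w_1,w_2,w_3\in\mathbb R^K$. Start from the strong tensor

$$b\,(v_1\otimes v_1\otimes w_1+v_2\otimes v_2\otimes w_2),\qquad b^2\ge4(n+K),$$

and add one term of size $\gamma\le b$ that involves $u$. In every row of Table 1, $\sigma^2$ is of order $\gamma^2$.

*Table 1: Order of $\gamma^2$ needed for the third factor.*

| Added term | To be counted | To be estimated |
|---|---|---|
| $\gamma\,u\otimes v_1\otimes w_2$ | $\sqrt n$ | $n$ |
| $\gamma\,u\otimes v_1\otimes w_3$ | $\sqrt{nK}$ | $n+\sqrt{nK}$ |
| $\gamma\,u\otimes u\otimes w_1$ | $n$ | $n$ |
| $\gamma\,u\otimes u\otimes w_3$ | $n+\sqrt{nK}$ | $n+\sqrt{nK}$ |

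To verify the table, note that any two nonzero core entries differ in at least two positions. The iteration in Lemma 1 therefore stays diagonal. The weights of $v_1,v_2,w_1,w_2$ lie in $[1/2,1]$, since setting these four to $1/2$ gives a subsolution. Let $x$ and $y$ be the weights of $u$ and $w_3$.

- In row 1, the effective signal of $u$ is of order $\gamma^2$.
- In row 2, it is of order $\gamma^2y$. We have $x\le\gamma^2y/n$ and $y\le\gamma^2x/K$, so $x=y=0$ when $\gamma^4<nK$. When $\gamma^2\ge4\sqrt{nK}$, the values $x=\frac12\min(1,\sqrt{K/n})$ and $y=\frac12\min(1,\sqrt{n/K})$ give a subsolution.
- In row 3, $x\le2\gamma^2x/n$, while $x=1/2$ gives a subsolution when $\gamma^2\ge2n$.
- In row 4, $x>0$ requires $n\le2\gamma^2y\le2\gamma^2\min(1,\gamma^2/K)$. Section 4.1 gives the converse.

Likelihood criteria with the penalties of Shi et al. (2019) miss these thresholds. Removing the weakest factor changes $\Theta$ by at most $\sigma$ in Frobenius norm. By the net argument in Appendix A.2, the log-likelihood gained beyond $s_0-1$ factors is then $O_p(\sigma^2+n+K)$. A penalty much larger than $n+K$ therefore selects too few factors whenever $\sigma^2=O(n+K)$.

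### 4.3 Two weak factors

Add $\gamma\,u\otimes v_1\otimes w_2+\gamma'\,u'\otimes u\otimes w_1$ to the strong tensor, where $C\sqrt n\le\gamma^2\le n$ and $\gamma'^2\le n/2$. The weights $x,x'$ of $u,u'$ satisfy

$$\phi\{\gamma^2/(4n)\}\le x\le(\gamma^2+\gamma'^2x')/n,\qquad x'\le\gamma'^2x/n.$$

Thus $x$ is of order $\gamma^2/n$, and the effective signal of $u'$ is of order $\gamma^2\gamma'^2/n$. The threshold for counting all four factors is

$$\gamma^2\gamma'^2\asymp n^{3/2}.$$

A factor too weak to be estimated can therefore reveal the existence of another. Every exponent strictly between $1/2$ and $1$ occurs as a threshold for $\gamma'^2$.

## 5. Discussion

For bounded ranks and Gaussian noise, equation (3) reduces the question of how many factors can be determined to a deterministic calculation on the core. The remaining gap is a constant factor in the signal.

Several limitations should be noted. The constants are large, and the criterion has not been tuned or tested for practical use. Step 1 requires global maximizers of nonconvex objectives, as does the maximum likelihood estimator of Shi et al. (2019). For binary data we lose a logarithmic factor and require (A2) and $K=O(n)$, so sparse graphs are not covered. Finally, the results concern RESCAL and Tucker ranks, and do not determine the CP rank.

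## Appendix A. Proofs

For positive semidefinite $W_1,\dots,W_d$, put

$$\mathcal E(W_1,\dots,W_d)=\operatorname{vec}(\Theta)^T(W_1\otimes\cdots\otimes W_d)\operatorname{vec}(\Theta).$$

Both $\mathcal E$ and $S_\alpha$ are monotone in the weights. They depend on each weight only through its quadratic form on the corresponding factor space. We write $\preceq_{\mathcal U}$ for an inequality between quadratic forms on that space.

### A.1 Proof of Lemma 1

Matrix inversion reverses order, so $\phi(M)=I-(I+M)^{-1}$ is monotone on positive semidefinite matrices. The right side of (3) is thus a continuous monotone map with values between $0$ and $I$. Its iterates from $I$ decrease to a fixed point. A subsolution lies below $I$, and by induction below every iterate. $\square$

### A.2 Proof of Lemma 2

We need two auxiliary lemmas. The first bounds the signal missed by a fit.

**Lemma 4.** *Let the rows of $T$ be indexed by a set $J$ of at most $d$ modes, and let $m=\max_{j\in J}n_j$. Let $\mathcal P$ consist of the products $\bigotimes_{j\in J}P_j$ of projectors of prescribed ranks, each at most $r$. Suppose $P_0T=T$ for some $P_0\in\mathcal P$.*

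*Let $X=T+\epsilon Z$ and $X'=T+\epsilon Z'$ have independent standard normal $Z,Z'$, and let $W\succeq0$. If $\widehat P$ maximizes $\operatorname{tr}(PXWX'^T)$ over $\mathcal P$, then with probability at least $1-\delta$,*

$$\operatorname{tr}(\widehat P^\perp TWT^T)\le C(d,r,\delta)\,\epsilon^2\big(\sqrt m\,\|W\|_F+m\|W\|_2\big).$$

*Proof.* Put $D=\widehat P^\perp TW^{1/2}=(P_0-\widehat P)TW^{1/2}$. Comparing $\widehat P$ with $P_0$ gives

$$\|D\|_F^2\le\epsilon\,|\langle D,(Z+Z')W^{1/2}\rangle|+\epsilon^2\,|\operatorname{tr}\{(P_0-\widehat P)ZWZ'^T\}|.\tag{6}$$

Let $\{v_c\}$ be a fixed orthonormal basis of the row space of $TW^{1/2}$. It has at most $r^d$ elements. Fix unit product vectors $w,w'$. The variable $w^T(Z+Z')W^{1/2}v_c$ is normal with variance at most $2\|W\|_2$. By Bernstein's inequality,

$$|w^TZWZ'^Tw'|\le C(\sqrt x\|W\|_F+x\|W\|_2)$$

with probability at least $1-2e^{-x}$.

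Both expressions are multilinear in at most $2d$ unit vectors. Their suprema are at most twice their maxima over a product of $1/(4d)$-nets, which has at most $(12d)^{2dm}$ points. Hence, with probability at least $1-\delta$, the two suprema are at most $C\sqrt{m\|W\|_2}$ and $C(\sqrt m\|W\|_F+m\|W\|_2)$.

The columns of $D$ lie in a tensor product of spaces of dimension at most $2r$. So $D$ is a combination of at most $(2r)^dr^d$ orthonormal matrices $wv_c^T$. Each of $P_0$ and $\widehat P$ is a sum of at most $r^d$ matrices $ww^T$. The right side of (6) is therefore at most

$$C\epsilon\|D\|_F\sqrt{m\|W\|_2}+C\epsilon^2(\sqrt m\|W\|_F+m\|W\|_2).$$

Solving for $\|D\|_F^2$ proves the lemma. $\square$

The second lemma turns a contraction into termination after finitely many steps. It is the reason no logarithm appears in Theorem 3.1.

**Lemma 5.** *Let $A\succeq0$ and $0\prec B_0\preceq B_1\preceq\cdots\preceq B_p$ be $p\times p$ matrices, and let $\Lambda\ge6^p$. Suppose that for all $t<p$ and $\mu>0$,*

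$$A\preceq\Lambda(B_t+\mu I)\quad\Longrightarrow\quad A\preceq2B_{t+1}+\tfrac\mu2I.\tag{7}$$

*Then $A\preceq\Lambda B_p$.*

*Proof.* If $0\prec M\preceq M'$, then $M'\preceq(\det M'/\det M)M$, because all eigenvalues of $M^{-1}M'$ are at least one. It thus suffices to prove by induction on $t$ that

$$\lambda_k(B_t+A)\le6\lambda_k(B_t)\qquad\text{for }k\le t.$$

There is nothing to prove for $t=0$. Assume the claim for $t<p$, and put $\mu=\lambda_{t+1}(B_t+A)$. The ratio

$$\frac{\lambda_k(B_t+A)+\mu}{\lambda_k(B_t)+\mu}$$

is at most $6$ for $k\le t$ and at most $2$ for $k>t$. The determinant bound gives $A\preceq6^p(B_t+\mu I)$.

By (7), $B_{t+1}+A\preceq3B_{t+1}+\mu I/2$. For $k\le t+1$, the number $x=\lambda_k(B_{t+1}+A)$ is at least $\mu$. Hence $x\le3\lambda_k(B_{t+1})+x/2$, which completes the induction. $\square$

For the rest of this subsection, $\mathcal E$, $S_\alpha$ and $T_\alpha$ refer to $\Theta^\circ$.

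**The events used in one round.** Condition on the past, and suppose the current weights have bounded Frobenius norms. For a set $F$ in Step 1, let $m_F$ be the largest dimension in $F\setminus\{k_F\}$.

The weight of that fit satisfies $\|W\|_F\le C\sqrt{n_{k_F}}$ and $\|W\|_2\le C$. Also, $I-\bigotimes_jP_j\succeq P_i^\perp\otimes I$ for any projectors $P_j$. For small $\epsilon$, Lemma 4 therefore gives

$$\mathcal E\big(P_i^\perp\text{ on }i;\ I\text{ on }F\setminus\{i\};\ Q_j\text{ off }F\big)\le\sqrt{m_Fn_{k_F}}\qquad(i\in F\setminus\{k_F\}).\tag{8}$$

Applied to $T_\alpha$ with a single row mode, Lemma 4 also gives

$$\operatorname{tr}\{\widetilde P_\alpha^\perp S_\alpha(Q')\}\le n_\alpha.\tag{9}$$

Put $\bar H_\alpha=n_\alpha^{-1}\widetilde P_\alpha^\perp S_\alpha(Q')\widetilde P_\alpha^\perp$. Let $V$ have $k$ orthonormal columns, and write $B=\widetilde P_\alpha^\perp V$ and $W=W_\alpha(Q')$. By (9), the Gram estimate in Step 3 satisfies

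$$\mathrm E\|B^T(\widehat S_\alpha-S_\alpha)B\|_F^2=2\epsilon^2\|B^TT_\alpha W\|_F^2\|B\|_F^2+\epsilon^4\|B\|_F^4\|W\|_F^2\le C\epsilon^2n_\alpha k.$$

Take first $V=I$, and then a basis of $\mathcal U_\alpha$. Markov's inequality gives

$$\|H_\alpha-\bar H_\alpha\|_F\le1,\qquad\bar H_\alpha\preceq_{\mathcal U}H_\alpha+n_\alpha^{-1/2}I.\tag{10}$$

On these events $\|H_\alpha\|_F\le2$, and $\widetilde P_\alpha$ has rank at most $(d2^d+1)r$. Each round thus increases $\|Q_\alpha\|_F$ by at most a constant depending on $d,r$.

There are boundedly many events, and each has arbitrarily small conditional failure probability when $\epsilon$ is small. By induction, (8)–(10) hold in all rounds with probability at least $1-\delta$. We work on this event.

Since $Q_\alpha\succeq n_\alpha^{-1/2}I$, (10) shows that the updated weights satisfy

$$\widetilde P_\alpha+\bar H_\alpha\preceq_{\mathcal U}Q_\alpha^{\rm new}.\tag{11}$$

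**Contraction.** Put $\Lambda=6^{dr}$ and $\kappa=1/(8rd^22^d)$. Define $\eta$ by $\eta^2\Lambda^{d-1}=\kappa$, and let $Q^*$ be the greatest solution for $\eta\Theta^\circ$. Suppose that, for some $\mu>0$,

$$Q_\alpha^*\preceq_{\mathcal U}\Lambda(Q_\alpha+\mu n_\alpha^{-1/2}I)\quad\text{for all }\alpha.$$

We claim that

$$Q^*_\alpha\preceq_{\mathcal U}2Q_\alpha^{\rm new}+\tfrac\mu2n_\alpha^{-1/2}I\quad\text{for all }\alpha.\tag{12}$$

Let $\rho_\alpha=\min(1,\mu n_\alpha^{-1/2})$. Since $Q_\alpha^*\preceq I$, we have $Q_\alpha^*\preceq_{\mathcal U}\Lambda(Q_\alpha+\rho_\alpha I)$. Write

$$Q_i+\rho_iI=(Q_i+\rho_iP_i)+\rho_iP_i^\perp,$$

where the first summand is at most $Q_i'$. Expanding the Kronecker products yields

$$\eta^2S_\alpha(Q^*)\preceq\kappa\{S_\alpha(Q')+E_\alpha\},\tag{13}$$

where

$$E_\alpha=\sum_{k:\tau(k)=\alpha}\ \sum_{i\ne k}\Theta^\circ_{(k)}\Big\{\rho_iP_i^\perp\otimes\bigotimes_{j\ne i,k}(Q_j+\rho_jI)\Big\}\Theta_{(k)}^{\circ T}.$$

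Expand once more. Then $\rho_\alpha\operatorname{tr}(P_\alpha^\perp E_\alpha)$ is a sum of at most $d^22^d$ terms, indexed by $k$, $i$ and a set $F\supseteq\{i,k\}$. Each has the form

$$\Big(\prod_{j\in F}\rho_j\Big)\,\mathcal E\big(P^\perp\text{ on }i,k;\ I\text{ on }F\setminus\{i,k\};\ Q_j\text{ off }F\big).$$

At least one of $i,k$ differs from $k_F$, so (8) bounds the second factor by $\sqrt{m_Fn_{k_F}}$. Keeping only the two largest dimensions in $F$ bounds the first factor by $\mu^2/\sqrt{m_Fn_{k_F}}$. Consequently,

$$\rho_\alpha\operatorname{tr}(P_\alpha^\perp E_\alpha)\le d^22^d\mu^2.\tag{14}$$

If $\mu n_\alpha^{-1/2}\ge2$, then (12) follows from $Q_\alpha^*\preceq I$. Otherwise $\rho_\alpha\ge\mu n_\alpha^{-1/2}/2$.

Every $M\succeq0$ satisfies $M\preceq2PMP+2P^\perp MP^\perp$ for any projector $P$. Apply this to $Q_\alpha^*$ and $\widetilde P_\alpha$. Using $\phi(x)\le\min(1,x)$, (13) and $\widetilde P_\alpha\succeq P_\alpha$, we obtain

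$$Q^*_\alpha\preceq2\widetilde P_\alpha+2\kappa\bar H_\alpha+2\kappa n_\alpha^{-1}\operatorname{tr}(P_\alpha^\perp E_\alpha)\,I.$$

Now (11) and (14) give (12).

**Conclusion.** Restrict all weights to the factor spaces, multiply those of type $\alpha$ by $\sqrt{n_\alpha}$, and take the direct sum over types. Let $A$ be the matrix obtained from $Q^*$, and $B_t$ the one obtained from the weights after $t$ rounds. Their size is at most $dr$, and (12) is hypothesis (7).

Lemma 5 gives $Q^*_\alpha\preceq_{\mathcal U}\Lambda\widehat Q_\alpha$. Therefore

$$S_\alpha^*(\eta\Theta^\circ)=\eta^2S_\alpha(Q^*)\preceq\kappa S_\alpha(\widehat Q),$$

and $\kappa\le1/(2r)$. $\square$

### A.3 Proof of Lemma 3

Fix $\alpha$. Let $T$ be the matrix $T_\alpha$ for $\Theta^\circ$, and put $W=W_\alpha(\widehat Q)/\sqrt{n_\alpha}$. Then $\sqrt{n_\alpha}\|W\|_F$ is bounded. Write $e_s=e_s(TWT^T)$ and $e_{\max}=\max_{s\le r}e_s\ge1$.

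The estimator maximizes $\hat e_s=\langle\xi,\xi'\rangle$, where

$$\xi=\Pi_s\bigotimes_{l=1}^s(T+\epsilon Z_l)W^{1/2}$$

and $\xi'$ is an independent copy.

Expand $\xi=\sum_J\xi_J$, where $J\subseteq\{1,\dots,s\}$ lists the factors in which noise is chosen. Antisymmetrizing first over the other factors does not change $\xi_J$. So $\xi_J$ is an orthogonal projection of

$$\zeta\otimes\bigotimes_{l\in J}\epsilon Z_lW^{1/2},\qquad\zeta=\Pi_{s-|J|}(TW^{1/2})^{\otimes(s-|J|)}.$$

Here $\|\zeta\|_F^2=e_{s-|J|}$, and $\operatorname{vec}(Z_lW^{1/2})$ has covariance of Frobenius norm $\sqrt{n_\alpha}\|W\|_F$. The second moment matrix $\Sigma_J$ of $\operatorname{vec}(\xi_J)$ therefore satisfies

$$\|\Sigma_J\|_F\le e_{s-|J|}(C\epsilon^2)^{|J|}.$$

By independence,

$$\mathrm E\langle\xi_J,\xi'_{J'}\rangle^2=\operatorname{tr}(\Sigma_J\Sigma_{J'})\le e_{\max}^2(C\epsilon^2)^{|J|+|J'|}.$$

The term with $J=J'=\emptyset$ equals $e_s$. Hence $\mathrm E|\hat e_s-e_s|\le C\epsilon\,e_{\max}$. For small $\epsilon$, with probability at least $1-\delta$, all these errors are at most $e_{\max}/5$, for every type.

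On that event $e_{\hat s_\alpha}\ge3e_{\max}/5>0$. Thus $\hat s_\alpha\le\operatorname{rank}(TWT^T)\le s_\alpha$.

For the other inequality, use $(s+1)e_{s+1}\ge\lambda_{s+1}(TWT^T)\,e_s$. If $\lambda_{s+1}(TWT^T)\ge2r$, then $e_s\le e_{\max}/2$, so $s$ is not selected. $\square$

### A.4 Proof of Theorem 3.2

We may assume $\Theta\ne0$. Put $\beta=2^{1-d}L^2$, and take $C$ so large that $\beta\ge64d^2r^2$.

**Step 1: a penalized population fit.** Let $Q$ be a global maximizer of

$$\beta\,\mathcal E(Q_1,\dots,Q_d)-\frac12\sum_\alpha n_\alpha\|Q_\alpha\|_F^2\qquad\text{over }0\preceq Q_\alpha\preceq I.\tag{15}$$

The gradient of $\mathcal E$ in $Q_\alpha$ is $S_\alpha(Q)$. The first-order condition says that $Q_\alpha$ is the Euclidean projection of $\beta S_\alpha(Q)/n_\alpha$ onto the constraint set. That is, spectrally,

$$Q_\alpha=\min\{\beta S_\alpha(Q)/n_\alpha,\,1\}.$$

Since $\min(x,1)\le2\phi(x)$, the family $Q/2$ is a subsolution for $L\Theta$. Lemma 1 gives

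$$\beta S_\alpha(Q)\preceq S_\alpha^*(L\Theta).\tag{16}$$

Choose an orthonormal basis of each $\mathcal U_\alpha$ that diagonalizes $S_\alpha(Q)$, and hence $Q_\alpha$. Index all basis vectors by $l$; there are at most $dr$ of them. Let $n_l$ be the dimension of the type of $l$, and $q_l$ the corresponding eigenvalue of $Q$. Let $G$ be the core of $\Theta$ in these bases, and put

$$f(x)=\sum_{l_1,\dots,l_d}G_{l_1\dots l_d}^2\,x_{l_1}\cdots x_{l_d}.$$

This is $\mathcal E$ at diagonal weights. The eigenvalues of $S_\alpha(Q)$ on $\mathcal U_\alpha$ are the numbers $\partial_lf(q)$.

The polynomial $h(D)=f(q+D)-f(q)$ has nonnegative coefficients and degree at most $d$. Global optimality in (15) gives, for $0\le D_l\le1-q_l$,

$$\beta h(D)\le V(D):=\sum_ln_lD_l(q_l+D_l).\tag{17}$$

Call $l$ *weak* if $\beta\,\partial_lf(q)<\sqrt{n_l}$. Obtain $\Theta_0$ by deleting every core entry that has a weak index. By (16), $s_\alpha(\Theta_0)\le s^*_\alpha(L\Theta)$.

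Let $f_w$ be the part of $f$ that comes from the deleted entries. For weak $l$ we have $q_l=\beta\,\partial_lf(q)/n_l$. Hence

$$f_w(q)\le\sum_{l\text{ weak}}q_l\,\partial_lf(q)\le dr/\beta.\tag{18}$$

**Step 2: the random rotation.** If $n_l\ge2r$, put $m_l=\lfloor n_l/(2r)\rfloor\ge n_l/(4r)$, and give $l$ its own block of $2m_l$ coordinates. Send the $l$th basis vector to the vector supported on this block with entries

$$u_l=m_l^{-1/2}(\cos\vartheta_{l1},\sin\vartheta_{l1},\dots,\cos\vartheta_{lm_l},\sin\vartheta_{lm_l}).$$

All angles are independent and uniform. If $n_l<2r$, send the basis vectors to distinct coordinate vectors. Within each type the $u_l$ are orthonormal, so this extends to a rotation $O$.

Let $Y$ be generated from $O\cdot\Theta$ with angles $\vartheta^1$. Let $\vartheta^2,\vartheta^3$ be independent draws from the posterior. Given $Y$, the three are independent and identically distributed.

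Write $\Theta^b$ and $u_l^b$ for the corresponding tensors and vectors. Define the overlaps

$$\omega_l=\langle u_l^1,u_l^2\rangle,\qquad\omega_l'=\langle u_l^3,u_l^2\rangle.$$

The vectors $\omega$ and $\omega'$ have the same law. Because the blocks are disjoint, $\langle\Theta^1,\Theta^2\rangle=f(\omega)$ and $\langle\Theta^3,\Theta^2\rangle=f(\omega')$.

**Step 3: integration by parts.** The joint density of $(\vartheta^1,\vartheta^2,Y)$ is proportional to $p(Y\mid\vartheta^1)p(Y\mid\vartheta^2)/p(Y)$. Its logarithmic gradient in $Y$ is

$$\Theta^1+\Theta^2-Y-\mathrm E(\Theta^3\mid Y).$$

This has mean zero given $(\vartheta^1,\vartheta^2)$. Integrating by parts in one angle of $\vartheta^2$, with derivative denoted by $\partial$, therefore gives

$$\mathrm E\,\partial F=-\mathrm E\{F\langle\partial\Theta^2,Y-\Theta^2\rangle\}=-\mathrm E\{F\langle\partial\Theta^2,\Theta^1-\Theta^3\rangle\}$$

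for every Lipschitz function $F(\vartheta^1,\vartheta^2)$ on the torus.

Fix $l$ with $n_l\ge2r$. Then $\omega_l=m_l^{-1}\sum_i\cos(\vartheta^1_{li}-\vartheta^2_{li})$. Use $F=\psi(\omega_l)\sin(\vartheta_{li}^1-\vartheta_{li}^2)$ with the angle $\vartheta_{li}^2$, and sum over $i$. For Lipschitz $\psi$ this yields

$$m_l\,\mathrm E\{\omega_l\psi(\omega_l)\}=\mathrm E\{z_l\psi'(\omega_l)\}+\mathrm E\big[\psi(\omega_l)\{z_l\,\partial_lf(\omega)-z_l'\,\partial_lf(\omega')\}\big],\tag{19}$$

where

$$z_l=\frac1{m_l}\sum_i\sin^2(\vartheta_{li}^1-\vartheta_{li}^2),\qquad z_l'=\frac1{m_l}\sum_i\sin(\vartheta_{li}^1-\vartheta_{li}^2)\sin(\vartheta_{li}^3-\vartheta_{li}^2).$$

Both $z_l$ and $z_l'$ lie in $[-1,1]$.

**Step 4: the overlaps exceed $q$ by little.** Put $D=(|\omega|-q)_+$, $D'=(|\omega'|-q)_+$ and $\bar D=\max(D,D')$, all coordinatewise. Then $0\le\bar D\le1-q$ and $V(\bar D)\le V(D)+V(D')$. By (17),

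$$\mathrm Eh(\bar D)\le2\,\mathrm EV(D)/\beta.$$

Moreover, $|\partial_lf(\omega)|$ and $|\partial_lf(\omega')|$ are at most $\partial_lf(q+\bar D)=\partial_lh(\bar D)$. Taking $\psi(x)=\operatorname{sign}(x)(|x|-q_l)_+$ in (19) gives

$$\frac{n_l}{4r}\,\mathrm E\{D_l(q_l+D_l)\}\le1+2\,\mathrm E\{\bar D_l\,\partial_lh(\bar D)\}.$$

This also holds when $n_l<2r$, since the left side is then below one. Sum over $l$, and use $\sum_l\bar D_l\,\partial_lh(\bar D)\le d\,h(\bar D)$:

$$\frac{\mathrm EV(D)}{4r}\le dr+\frac{4d}\beta\,\mathrm EV(D).$$

Since $\beta\ge32dr$, it follows that

$$\mathrm EV(D)\le8dr^2,\qquad\mathrm Eh(\bar D)\le16dr^2/\beta.\tag{20}$$

**Step 5: the two laws are close.** Let $Y_w$ consist of the entries of $Y$ with some index in a weak block, and let $Y_o$ consist of the others. The tensor $\Delta=O\cdot(\Theta-\Theta_0)$ is supported on the first set of entries, and $O\cdot\Theta_0$ on the second.

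Thus $Y_o$ has the same law in both models. Under $\Theta_0$, the block $Y_w$ is standard normal and independent of $Y_o$. Under $\Theta$, its conditional density relative to the standard normal law has logarithmic gradient $\mathrm E(\Delta\mid Y)$.

The logarithmic Sobolev inequality of Gross (1975) states that

$$\mathrm{KL}(\pi\,\|\,\pi_0)\le\tfrac12\mathrm E_\pi\|\nabla\log(d\pi/d\pi_0)\|^2$$

for standard normal $\pi_0$. Apply it given $Y_o$. By (18) and (20), the divergence between the two laws of $Y$ is at most

$$\tfrac12\mathrm E\|\mathrm E(\Delta\mid Y)\|_F^2=\tfrac12\mathrm Ef_w(\omega)\le\tfrac12\{f_w(q)+\mathrm Eh(\bar D)\}\le9dr^2/\beta.$$

Pinsker's inequality gives the total variation bound. Under every rotation of $\Theta_0$, an honest estimator exceeds $s^*_\alpha(L\Theta)$ with probability at most $\delta$. This gives the last assertion. $\square$

### A.5 Proof of Theorem 3.3

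**Upper bound.** Let $\nu=\nu_\alpha(\Theta/L)$. If $\nu<n_\alpha$, the bound follows from $\|\widehat P_\alpha-P_{\mathcal U_\alpha}\|_F^2\le2r$.

Otherwise, on the events of Lemmas 2 and 3, we have $\hat s_\alpha=s_\alpha$ and $S_\alpha^\circ(\widehat Q)\succeq\nu P_{\mathcal U_\alpha}$. For small $\epsilon$, Lemma 4 gives $\operatorname{tr}\{\widehat P_\alpha^\perp S_\alpha^\circ(\widehat Q)\}\le n_\alpha$. Take each of the three lemmas at level $\delta/3$. Then

$$\|\widehat P_\alpha-P_{\mathcal U_\alpha}\|_F^2=2\operatorname{tr}(\widehat P_\alpha^\perp P_{\mathcal U_\alpha})\le2n_\alpha/\nu\le4n_\alpha/(n_\alpha+\nu).$$

**Lower bound.** Use the prior of Appendix A.4, increasing $L$ if necessary. The Bayes risk for $P_{\mathcal U_\alpha}=\sum_lu_lu_l^T$ equals $\sum_ly_l$. Here the sums run over indices of type $\alpha$, and $y_l=\mathrm E(1-\omega_l^2)$.

By the Cauchy–Schwarz inequality, $z_l\le1-\omega_l^2$ and $z_l'^2\le(1-\omega_l^2)(1-\omega_l'^2)$. So $\mathrm Ez_l$ and $\mathrm E|z_l'|$ are at most $y_l$.

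Put $x=q+\bar D$. Both $|\omega_l\,\partial_lf(\omega)|$ and $|\omega_l\,\partial_lf(\omega')|$ are at most

$$x_l\,\partial_lf(x)\le q_l\,\partial_lf(q)+d\,h(\bar D).$$

Now take $\psi$ to be the identity in (19). By (20) and the choice of $\beta$,

$$m_l(1-y_l)\le y_l+2y_l\,\partial_lf(q)+\tfrac12.$$

It follows that

$$y_l\ge\frac{m_l}{4\{m_l+\partial_lf(q)\}}\ge\frac1{16r}\cdot\frac{n_\alpha}{n_\alpha+\partial_lf(q)}.$$

By (16), some $l$ of type $\alpha$ has $\partial_lf(q)\le\nu_\alpha(L\Theta)$. $\square$

## Appendix B. Proof of Theorem 3.4

We simulate each of the binary and Gaussian experiments from the other. Randomized maps of this kind were used by Ma and Wu (2015). The splitting of binary data is the data fission of Leiner et al. (2025), applied to networks by Wang and Wang (2026). Constants here may depend on $s_{\max}$, $M$ and $\delta$.

### B.1 Part (i)

Create $Y^{(1)},Y^{(2)},Y^{(3)}$ by flipping each entry of $Y$ independently with probability $1/3$. Given the earlier copies, the entries $e$ of the next copy are independent, with means

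$$h_e(\theta_e)=\tfrac13+\tfrac13g(\theta_e+o_e).$$

The offsets are known and satisfy $|o_e|\le2\log2$. On $[-M,M]$ we have $c\le h_e'\le1$ and $|h_e''|\le1$.

Consider least squares for such data over a finite set $\mathcal N$ of parameter vectors with entries in $[-M,M]$. Compare the minimizer with the best element of $\mathcal N$, and apply Hoeffding's inequality with a union bound. With probability at least $1-n^{-4}$, the squared error is at most

$$C\Big(\min_{\theta'\in\mathcal N}\|\theta'-\theta\|^2+\log|\mathcal N|+\log n\Big).\tag{21}$$

**A pilot estimator.** The class $\mathcal L(M)$ has a Frobenius $1$-net of logarithmic size at most $C(n+K)\log n\le Cn\log n$. Applying (21) to $Y^{(1)}$ gives $\bar\Theta\in\mathcal L(M)$ with

$$\|\bar\Theta-\Theta\|_F^2\le Cn\log n.$$

Write $P=P_{\mathcal U_E}$. Since $\Theta_k=P\Theta_k$, condition (A2) shows that each row of $\Theta_k$ is within $C\sqrt{\log n}$ of the same row of $P\bar\Theta_k$. The latter lies in the entity factor space $\bar{\mathcal U}$ of $\bar\Theta$. The same argument applies to columns.

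Take a $1$-net of the ball of radius $M\sqrt n$ in $\bar{\mathcal U}$, and clip its entries to $[-M,M]$. It has at most $n^C$ points. Applying (21) to $Y^{(2)}$ estimates all $2nK$ rows and columns with squared error at most $C\log n$, with probability $1-o(1)$.

Choose $\widetilde\Theta\in\mathcal L(M)$ within these error bounds of $\bar\Theta$ and of all the row and column estimates. On the good event $\Theta$ is one such tensor. If there is none, take $\widetilde\Theta=0$.

Let $\Delta=\Theta-\widetilde\Theta$, and let $\widetilde P$ project onto the entity factor space of $\widetilde\Theta$. Since $P^\perp\Delta_k\widetilde P^\perp=0$,

$$\Delta_k=P\Delta_k+\Delta_k\widetilde P-P\Delta_k\widetilde P.$$

The rows of $P$ and $\widetilde P$ have norm at most $\sqrt{M/n}$. Hence $\max_e\Delta_e^2\le C\log n/n$, and

$$\sum_e\Delta_e^4\le C\log^2n.\tag{22}$$

**Gaussian observations.** Put $\xi_e=\{Y_e^{(3)}-h_e(\tilde\theta_e)\}/h_e'(\tilde\theta_e)$. Then $|\xi_e|\le C_1$, and its conditional mean is $\Delta_e+O(\Delta_e^2)$.

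Let $\varphi$ be the standard normal density and $v=C_2\log n$. Independently draw $\zeta_e$ from the density

$$\varphi(z)\big\{1+v^{-1}\xi_e\,z\,\mathbf 1(|z|\le v/C_1)\big\},$$

and output $\tilde\theta_e+v\zeta_e$.

Given the first two copies, the $\zeta_e$ are independent. Their densities have the same form, with $\xi_e$ replaced by its mean. For $|u|\le1$,

$$|\varphi(z-u)/\varphi(z)-1-uz|\le Cu^2(1+z^2)e^{|z|}.$$

The $\chi^2$ divergence of the law of $\zeta_e$ from $N(\Delta_e/v,1)$ is therefore at most $C(\Delta_e^4/v^2+e^{-cv^2})$.

The sum of these bounds controls the Kullback–Leibler divergence of the product law. By (22), for large $C_2$ and $n$, the output is within total variation $\delta/2$ of $\Theta+vZ$. Divide by $v$, and apply Theorem 3.1 at level $\delta/2$. $\square$

### B.2 Part (ii)

The function $g$ is analytic and bounded by one on $|\operatorname{Im}z|\le1$. Hence $|g^{(k)}|\le k!$ on the real line. Let $m=\lceil5\log n\rceil$ and

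$$\psi_t=\sum_{k=0}^{m-1}\frac{(-t/2)^k}{k!}\,g^{(2k)}.$$

For standard normal $z$, the heat equation gives

$$\frac d{dt}\mathrm E\psi_t(\theta+\sqrt t\,z)=\frac{(-t/2)^{m-1}}{2(m-1)!}\,\mathrm Eg^{(2m)}(\theta+\sqrt t\,z).$$

Take $t=1/(em)$. Integrating, we obtain

$$|\mathrm E\psi_t(\theta+\sqrt t\,z)-g(\theta)|\le(tm)^m\le n^{-5}.$$

Also $|\psi_t-g|\le\sum_{k=1}^{m-1}(tk)^k\le3t$. For large $n$, the function $\psi_t$ therefore takes values in $[0,1]$ on $[-M'-1,M'+1]$. When $|\theta|\le M'$, clipping $\psi_t$ to $[0,1]$ changes the expectation by at most $2e^{-1/(2t)}\le2n^{-5}$.

Apply the clipped function to each entry of a Gaussian observation with variance $t$, and draw independent bits with these success probabilities. For any signal with entries bounded by $M'$, this reproduces the logistic model up to total variation $3n^{-5}\cdot n^2K=o(1)$.

Now apply Theorem 3.2 to $\Theta/\sqrt t$ with a large constant $L_0$, and multiply both tensors by $\sqrt t$. The vectors $u_l$ in its proof have disjoint supports and entries bounded by $\sqrt{4r/n_l}$. Every tensor in either prior thus has entries bounded by

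$$(4r)^{3/2}\,\|\Theta\|_F/(n\sqrt K)\le M'.$$

Its entity projector has diagonal entries at most $4r/n$. Both priors are therefore supported on $\mathcal L(M')$.

For large $L_0$ and $n$, the two binary mixtures are within total variation $\delta$. The null tensors have at most $s_E^*(L_0\Theta/\sqrt t)\le s_E^*(L\Theta)$ factors. Honesty under the null prior gives (ii). $\square$
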